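\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\bR{{\mathbf{R}}}
\def\bK{{\mathbf{K}}}
\def\bL{{\mathbf{L}}}
\def\bN{{\mathbf{N}}}
\def\cK{{\cal K}}
\def\cM{{\cal M}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\Conv{\mathop{\rm Conv}}
\def\inter{\mathop{\rm int}}
\def\VI{{\mathrm{VI}}}
\def\epsVI{\epsilon_{\mathrm{VI}}}
\def\qed{\ \hfill$\square$\par\smallskip}

\title{On Reducing Well-Structured Saddle Point Problems and Monotone Variational Inequalities to Conic Form by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of conic solvers can handle a monotone variational inequality, or a convex-concave saddle point problem, as soon as they have its conic representation: by a theorem of A.~Juditsky and A.~Nemirovski \cite{JN}, the problem then reduces to an explicit conic one. Our aim is to simplify the proof. The original argument for variational inequalities calls on the existence theorem for weak solutions, on the equivalence of weak and strong solutions, and on conic duality; the argument for saddle points calls on a minimax theorem and on conic duality. We obtain both reductions, in full and without any of these results, by separating a convex compact set from a closed cone. The point is that feasibility of the conic problem does not require a solution to the variational inequality to be found first. We also show that continuity of the operator can be dropped when the required accuracy is positive, and cannot be dropped when it is zero.
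\end{abstract}

\section{Introduction}
Much of applied Convex Optimization consists in rewriting a problem as a linear, conic quadratic or semidefinite program and passing the result to a general purpose solver. For minimization problems the rewriting has long been automated. Juditsky and Nemirovski \cite{JN}, developing a construction from \cite[Section 7.4]{NN}, extended this approach to convex-concave saddle point problems and to variational inequalities (VI's) with monotone operators. They defined conic representations of these problems, built a calculus of such representations, and proved that a representation converts the problem into a conic program. The last statement is the main result of their paper: it is \cite[Proposition 4.1]{JN} for VI's, with a counterpart for saddle points in \cite[Section 3.2]{JN}.

For VI's, the result says that a certain system of conic constraints is feasible and that each of its solutions solves the VI within a prescribed accuracy. The second claim is a one-line computation, so the substance is in the first. In \cite{JN}, a feasible point is assembled from three theorems. Monotonicity and compactness yield a weak solution (Minty's theorem \cite{Minty}; see \cite{Lassonde} for a proof via the convex KKM principle). Continuity makes this solution a strong one. Finally, the Conic Duality Theorem supplies multipliers. The saddle point reduction is derived separately, from the Sion--Kakutani Theorem and conic duality, and the same derivation is used in disciplined saddle programming \cite[Section 4.2]{DSP}. We are not aware of other proofs of these two results.

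A strong solution is more than is needed. The system in question is convex, so it suffices to find an {\sl average} of the affine functions
\[
y\mapsto F(z)^T(z-y),\qquad z\in\X,
\]
which is nonpositive on the domain $\X$ of the operator $F$, along with multipliers certifying this. If there were no such average and multipliers, a separating hyperplane would produce a point $y\in\X$ where all these functions are positive. But the function with $z=y$ vanishes there.

The ingredients of this argument are known. Averages of the above functions are the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR}. Replacing an equilibrium by a mixture, and a fixed point theorem by duality, is the idea behind the existence proof for correlated equilibria of Hart and Schmeidler \cite{HS}. Closest to our use of it are the expected VI's of Zhang et al., whose approximate solvability is derived in \cite[Theorem 3.5]{EVI} from the minimax theorem. The convex hull we work with appears in \cite[Remark 4.1]{JN}, where it serves to construct representations; more generally, treating monotone operators by convex duality is the theme of \cite{Fitz,SZ}. Our Lemma \ref{lem} is a variant of the Farkas lemma for sublinear functions (cf.\ \cite{Glover,Swartz}), and its proof follows the classical pattern. What we contribute is the observation that this one lemma delivers the average and the multipliers simultaneously and yields both reductions. Its proof is the usual proof of conic duality, with a compact set in place of a point. Thus both reductions cost about as much as conic duality alone, and the other three theorems are not needed.

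The goal of this note is to give the argument in full. The lemma is proved in Section \ref{prelim} and is applied to saddle point problems in Section \ref{saddle} and to VI's in Section \ref{monotone}; the two applications are independent of each other. The calculus of representations from \cite{JN} is neither used nor discussed.

\section{Preliminaries}\label{prelim}
Our terminology is that of \cite{JN}. Euclidean spaces are identified with spaces $\bR^n$, and $[p;q]$ is the column obtained by writing $q$ below $p$. For a cone $\bK$, the relation $p\leq_{\bK}q$ stands for $q-p\in\bK$, and $\bK^*$ is the dual cone. A cone is {\sl regular} if it is closed, convex and pointed and has interior points. We fix a family $\cK$ of regular cones which includes $\bR_+$ and is stable under finite direct products and under duality. Finitely many constraints $Ax\leq_{\bK}a$ with $\bK\in\cK$, together with linear equations and inequalities, can then be merged into one constraint of this form, called {\sl $\cK$-conic}.

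\medskip\noindent
$\bullet$ We take for granted only the following textbook facts about subsets of $\bR^n$ \cite[Corollary 11.4.2 and Theorems 14.1, 17.2, 19.1]{Rock}.
\begin{itemize}
\item[(A)] If $\cM$ is a closed convex cone and $\cal C$ is a nonempty convex compact set disjoint from $\cM$, then some linear form is positive on $\cM-{\cal C}$. In particular, $(\cM^*)^*=\cM$.
\item[(B)] The convex hull of a compact set is compact, and the cone generated by finitely many vectors is closed.
\end{itemize}

\noindent
$\bullet$ A {\sl $\cK$-representation} of a set $\X\subset\bR^n$ is a description
\begin{equation}\label{set}
\X=\{x:\exists v:\ Ax+Bv\leq_{\bL}b\}\qquad[\bL\in\cK].
\end{equation}
It is {\sl essentially strictly feasible} if $\bL=\bR^m_+\times\bN$ with a regular cone $\bN$ (either factor may be absent) and there are $\bar x,\bar v$ such that
\begin{equation}\label{slater}
b-A\bar x-B\bar v=[d';d''],\qquad d'\geq0,\quad d''\in\inter\bN.
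\end{equation}

\noindent
$\bullet$ Given (\ref{set}), we call $\lambda$ a {\sl certificate} for a pair $[t;g]\in\bR\times\bR^n$ if
\[
A^T\lambda+g=0,\quad B^T\lambda=0,\quad t+b^T\lambda\leq0,\quad\lambda\in\bL^*.
\]
The name is explained by the implication
\begin{equation}\label{weak}
[t;g]\hbox{ has a certificate}\quad\Rightarrow\quad t-g^Ty\leq0\ \ \forall y\in\X.
\end{equation}
Indeed, if $Ay+Bv\leq_{\bL}b$, then $t-g^Ty=t+\lambda^T(Ay+Bv)\leq t+\lambda^Tb\leq0$.

\medskip
Everything below rests on the following converse to (\ref{weak}).

\begin{lemma}\label{lem}
Let $\X$ be a bounded set with essentially strictly feasible representation {\rm(\ref{set})}, and let $\cS\subset\bR\times\bR^n$ be a convex compact set such that
\begin{equation}\label{hyp}
\forall y\in\X\ \ \exists[t;g]\in\cS:\quad t-g^Ty\leq0.
\end{equation}
Then some pair from $\cS$ has a certificate.
\end{lemma}

\noindent{\bf Proof.} Let $H=[b,A,B]$. The claim is that the set $-\cS\times\{0\}$ meets the convex cone
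\[
\cM=\{H^T\lambda+[\sigma;0;0]:\ \lambda\in\bL^*,\ \sigma\geq0\}.
\]

\noindent{\bf 1$^o$.} {\sl $\cM$ is closed.} Let $w_k=H^T[\mu_k;\nu_k]+[\sigma_k;0;0]\to w$, where $\mu_k\geq0$, $\nu_k\in\bN^*$, $\sigma_k\geq0$. By (\ref{slater}),
\[
[1;-\bar x;-\bar v]^Tw_k=\sigma_k+\mu_k^Td'+\nu_k^Td''\geq r\|\nu_k\|_2,
\]
where $r>0$ is the radius of a ball in $\bN$ centered at $d''$. Hence the $\nu_k$ are bounded, and we may assume that $\nu_k\to\nu\in\bN^*$. The vectors $w_k-H^T[0;\nu_k]$ lie in the finitely generated cone $\{H^T[\mu;0]+[\sigma;0;0]:\mu\geq0,\sigma\geq0\}$. By (B), so does their limit $w-H^T[0;\nu]$, whence $w\in\cM$.

\smallskip\noindent{\bf 2$^o$.} Suppose that the claim is false. By (A), the inner product with some vector $[\alpha;-y;-v]$ is positive on $\cM+\cS\times\{0\}$:
\[
(\alpha t-g^Ty)+\alpha\sigma+\lambda^T(\alpha b-Ay-Bv)>0\qquad\forall([t;g]\in\cS,\ \sigma\geq0,\ \lambda\in\bL^*).
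\]
Since $\sigma$ and $\lambda$ can be scaled up or set to zero, we get
\[
\alpha\geq0,\qquad Ay+Bv\leq_{\bL}\alpha b,\qquad\alpha t-g^Ty>0\ \ \forall[t;g]\in\cS.
\]
If $\alpha>0$, the point $y/\alpha$ belongs to $\X$ and violates (\ref{hyp}). If $\alpha=0$, then $y\neq0$, and the bounded set $\X$ contains the ray $\bar x+\bR_+y$. Both are impossible.\qed

\section{Well-structured saddle point problems}\label{saddle}
\subsection{Conic representation of the cost function---definition}
Consider nonempty sets
\[
\X=\{x:\exists\xi:\ Ax+B\xi\leq_{\bK_\X}c\},\qquad\Y=\{y:\exists\eta:\ Cy+D\eta\leq_{\bK_\Y}e\}
\]
with $\bK_\X,\bK_\Y\in\cK$. Following \cite{JN}, a {\sl $\cK$-representation} of a continuous convex-concave function $\psi:\X\times\Y\to\bR$ is an identity
\begin{equation}\label{psi}
\psi(x,y)=\inf_{f,t,u}\left\{f^Ty+t:\ Pf+tp+Qu+Rx\leq_{\bK}s\right\}\qquad[\bK\in\cK]
\end{equation}
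valid on $\X\times\Y$. The problem to be solved is to minimize $\overline{\Psi}(x)=\sup_{y\in\Y}\psi(x,y)$ over $x\in\X$.

\subsection{Main observation}
\begin{proposition}[{\cite[Section 3.2]{JN}}]\label{propsp}
Let {\rm(\ref{psi})} hold, let $\Y$ be compact, and let the representation of $\Y$ be essentially strictly feasible. Then for every $x\in\X$
\begin{equation}\label{value}
\overline{\Psi}(x)=\inf_{f,t,u,\lambda}\left\{t+e^T\lambda:\begin{array}{l}Pf+tp+Qu+Rx\leq_{\bK}s\\ C^T\lambda=f,\ D^T\lambda=0,\ \lambda\in\bK_\Y^*\end{array}\right\}.
\end{equation}
Consequently, making $x,\xi$ variables in {\rm(\ref{value})} and adding the constraint $Ax+B\xi\leq_{\bK_\X}c$, we get a $\cK$-conic problem with optimal value $\inf_{\X}\overline{\Psi}$, and each of its feasible solutions satisfies $x\in\X$ and $\overline{\Psi}(x)\leq t+e^T\lambda$.
\end{proposition}

\noindent{\bf Proof.} Fix $x\in\X$; certificates now refer to the representation of $\Y$. If $(f,t,u,\lambda)$ is feasible in (\ref{value}), then $\lambda$ is a certificate for $[-e^T\lambda;-f]$. By (\ref{psi}) and (\ref{weak}), $\psi(x,y)\leq t+f^Ty\leq t+e^T\lambda$ on $\Y$, which proves ``$\leq$'' in (\ref{value}).

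Now let $\rho>\overline{\Psi}(x)$. The open sets $\{y:f^Ty+t<\rho\}$, with $(f,t,u)$ feasible in (\ref{psi}), cover $\Y$. Select triples $(f_i,t_i,u_i)$, $i\leq I$, giving a finite subcover, and apply Lemma \ref{lem} to $\Y$ and $\cS=\Conv\{[t_i-\rho;-f_i]:i\leq I\}$. We obtain a convex combination $(f,t,u)$ of the selected triples and a certificate $\lambda$ for $[t-\rho;-f]$. Thus $(f,t,u,\lambda)$ is feasible in (\ref{value}) and $t+e^T\lambda\leq\rho$, which proves ``$\geq$''.\qed

\section{Well-structured monotone variational inequalities}\label{monotone}
\subsection{Preliminaries}
Let $\X\subset\bR^n$ be nonempty and convex, and let $F:\X\to\bR^n$ be monotone, that is, $(F(x)-F(y))^T(x-y)\geq0$ for $x,y\in\X$. The quality of $x\in\X$ as a solution to the variational inequality $\VI(F,\X)$ is measured by the dual gap
\[
\epsVI[x|F]=\sup_{y\in\X}F(y)^T(x-y).
\]
A point $x\in\X$ is an {\sl $\epsilon$-solution} if $\epsVI[x|F]\leq\epsilon$, a {\sl weak solution} if it is a $0$-solution, and a {\sl strong solution} if $F(x)^T(x-y)\leq0$ for all $y\in\X$.

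\subsection{Monotone VI's in conic form}
\subsubsection{Conic representation of the operator}
With a $\cK$-conic constraint in variables $t\in\bR$, $g,x\in\bR^n$ and $u$ we associate the convex set
\begin{equation}\label{T}
\cT=\{[t;g;x]:\exists u:\ Xx+Gg+tT+Uu\leq_{\bK}a\}.
\end{equation}
Following \cite{JN}, the constraint is a {\sl $\cK$-representation} of $(F,\X)$ if
\begin{itemize}
\item[(i)] every $[t;g;x]\in\cT$ satisfies $x\in\X$ and
\[
F(y)^T(x-y)\leq t-g^Ty\quad\forall y\in\X,
\]
and stays in $\cT$ when $t$ is increased;
\item[(ii)] $[F(z)^Tz;F(z);z]\in\cT$ for all $z\in\X$.
\end{itemize}
It is an {\sl almost $\cK$-representation} if it satisfies (i) and
\begin{itemize}
\item[(ii$'$)] $[F(z)^Tz+\delta;F(z);z]\in\cT$ for all $z\in\X$ and $\delta>0$.
\end{itemize}
Note that (i) and (ii) imply (ii$'$).

\subsubsection{Conic form of the VI}
We can now prove the main result.

\begin{proposition}[{\cite[Proposition 4.1]{JN}}]\label{propvi}
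Let $\X$ be a nonempty convex compact set with essentially strictly feasible $\cK$-representation {\rm(\ref{set})}. Let $F:\X\to\bR^n$ be continuous and monotone, and let the constraint in {\rm(\ref{T})} be an almost $\cK$-representation of $(F,\X)$. For $\epsilon>0$, consider the $\cK$-conic system
\begin{equation}\label{system}
\begin{array}{lr}
Xx+Gg+tT+Uu\leq_{\bK}a&\qquad(a)\\
A^T\lambda+g=0,\quad B^T\lambda=0,\quad t+b^T\lambda\leq\epsilon,\quad\lambda\geq_{\bL^*}0&(b)
\end{array}
\end{equation}
in variables $x,g,t,u,\lambda$. Then
\begin{enumerate}
\item the constraints $(b)$ represent the set $\X_*(\epsilon)=\{[t;g]:t-g^Ty\leq\epsilon\ \forall y\in\X\}$;
\item every solution to {\rm(\ref{system})} satisfies $x\in\X$ and $\epsVI[x|F]\leq\epsilon$;
\item the system {\rm(\ref{system})} is feasible.
\end{enumerate}
If the constraint in {\rm(\ref{T})} is a $\cK$-representation of $(F,\X)$, all this holds for $\epsilon=0$ as well.
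\end{proposition}

\noindent{\bf Proof.} The constraints $(b)$ say that $\lambda$ is a certificate for $[t-\epsilon;g]$.

\smallskip\noindent{\bf 1$^o$.} If such a certificate exists, then $[t;g]\in\X_*(\epsilon)$ by (\ref{weak}). The converse is Lemma \ref{lem} with $\cS=\{[t-\epsilon;g]\}$.

\smallskip\noindent{\bf 2$^o$.} For a solution to (\ref{system}), (i) and (\ref{weak}) give $x\in\X$ and $F(y)^T(x-y)\leq t-g^Ty\leq\epsilon$ for all $y\in\X$.

\smallskip\noindent{\bf 3$^o$.} By continuity of $F$ and (B), the set
\[
\cS=\Conv\{[F(z)^Tz;F(z)]:\ z\in\X\}
\]
is compact. It satisfies (\ref{hyp}): given $y$, take $z=y$. By Lemma \ref{lem}, some convex combination $\sum_i\theta_i[F(z_i)^Tz_i;F(z_i)]$ has a certificate $\lambda$. Put
\[
[t;g;x]=\sum_i\theta_i\,[F(z_i)^Tz_i+\epsilon;\,F(z_i);\,z_i].
\]
Then $\lambda$ is a certificate for $[t-\epsilon;g]$, which is $(b)$. The triples being averaged belong to $\cT$, by (ii$'$) when $\epsilon>0$ and by (ii) when $\epsilon=0$. Since $\cT$ is convex, $[t;g;x]\in\cT$, so that $(a)$ holds for some $u$.\qed

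\paragraph{Discussion.} Monotonicity of $F$ enters the proof only through (i), and plays no role in the proof of feasibility. Solvability of $\VI(F,\X)$, which is the starting point in \cite{JN}, is now a consequence: for a $\cK$-represented pair $(F,\X)$ it follows from items 2 and 3 with $\epsilon=0$. Continuity served only to make $\cS$ compact, which leads to the following extension.

\begin{remark}\label{rem}
For $\epsilon>0$, Proposition \ref{propvi} holds without the assumption that $F$ is continuous.
\end{remark}
\begin{quote}
Only 3$^o$ has to be changed. For $z\in\X$, the open set $\{y:F(z)^T(z-y)<\epsilon/2\}$ contains $z$. Hence finitely many of these sets, given by $z_1,\ldots,z_I$, cover $\X$, and Lemma \ref{lem} applies to
\[
\cS=\Conv\{[F(z_i)^Tz_i-\epsilon/2;F(z_i)]:\ i\leq I\}.
\]
Let $\theta_i$ be the weights of a convex combination which has a certificate. Then the triple $[t;g;x]=\sum_i\theta_i[F(z_i)^Tz_i+\epsilon/2;F(z_i);z_i]$ belongs to $\cT$ by (ii$'$), and $[t-\epsilon;g]$ has a certificate.
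\end{quote}

\subsection{Illustration}
We conclude by showing that Remark \ref{rem} cannot be obtained by substituting a strong solution into (\ref{system}), and that it fails for $\epsilon=0$. We use the sign function, which plays a similar role in \cite[Section 3]{EVI}. Let $\X=\{x\in\bR:x\leq1,\ -x\leq1\}$, and let $F(x)=1$ for $x\geq0$ and $F(x)=-1$ for $x<0$. Assume that $\cK$ contains the Lorentz cone $\bL^3=\{w\in\bR^3:w_3\geq\sqrt{w_1^2+w_2^2}\}$. Then
\begin{equation}\label{example}
|x|\leq1,\quad|g|\leq1,\quad t\geq|x|,\quad[2(1-g);t-u;t+u]\in\bL^3
\end{equation}
is a $\cK$-conic constraint with properties (i) and (ii).
\begin{quote}
Indeed, the last inclusion means that $t,u\geq0$ and $(1-g)^2\leq tu$. For $t\geq0$ it is solvable in $u$ if and only if $t>0$ or $g=1$. Thus $\cT$ contains all triples $[|z|;F(z);z]$, $z\in\X$, and is preserved when $t$ is increased. Finally, for $[t;g;x]\in\cT$ and $y\in\X$ we have $F(y)(x-y)\leq|x|-|y|\leq t-gy$.
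\end{quote}
Here the constraints (\ref{system}.$b$) are solvable in $\lambda$ if and only if $t+|g|\leq\epsilon$. For $\epsilon>0$ the system (\ref{system}) is feasible, as it should be: take $x=g=0$, $t=\epsilon$, $u=1/\epsilon$, $\lambda=0$. However, the VI has no strong solution, since $\max_{y\in\X}F(x)(x-y)=|x|+1$, and for $\epsilon<1$ no solution to (\ref{system}) has $g=F(x)$. For $\epsilon=0$ the system forces $t=g=0$, which contradicts (\ref{example}).

\end{document}
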